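# Extragradient Method with Player-wise Step Sizes for $(L_0,L_1)$-Lipschitz Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The extragradient method (EG) solves monotone $(L_0,L_1)$-Lipschitz problems with a step size that decreases with $\|F(x_k)\|$. In a game this norm involves the gradients of all players, so no player observes it. We ask what happens when each player uses the norm of its own gradient instead. For a class of step size rules that includes the $(L_0,L_1)$ step sizes and gradient clipping, we prove a dichotomy. In two-player convex-concave zero-sum games with a bounded equilibrium set, all sufficiently small rules converge. In general monotone games, only constant rules do. If even one player adapts, there is a two-player game in $\mathbb R^9\times\mathbb R^9$ in which the iterates escape to infinity at linear speed. This game is cocoercive, has a unique equilibrium, and has an arbitrarily small Lipschitz constant. We also prove linear convergence for strongly monotone games, and show that a running maximum restores convergence in all monotone games.

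## 1 Introduction

Equilibrium computation is a main application of root-finding methods. In an $N$-player game, player $i$ chooses $w_i\in\mathbb R^{d_i}$ to minimize a loss $f_i(x)$ that is convex in $w_i$, where $x=(w_1,\dots,w_N)$. The Nash equilibria are the zeros $x_*$ of
$$F=(F_1,\dots,F_N),\qquad F_i=\nabla_{w_i}f_i .$$

Choudhury and Loizou [2025] showed that EG [Korpelevich, 1976] with step size $\nu/(L_0+L_1\|F(x_k)\|)$ solves monotone problems whose Lipschitz constant grows with $\|F\|$. Their Example 6 covers games in which each $F_i$ satisfies such a condition separately. We use the symmetric form of that hypothesis.

**Assumption 1.1.** $F$ is continuous and has a zero. For some $L_0>0$, $L_1\ge0$ and all $i,x,y$,
$$\|F_i(x)-F_i(y)\|\le\Big(L_0+L_1\max_{z\in[x,y]}\|F_i(z)\|\Big)\|x-y\|.$$

**Removing the Shared Norm.** This assumption is stated player by player, but the step size is shared. To compute it, the players must exchange gradient norms in every round, and one player with a large gradient slows down all the others. *Can each player use its own gradient norm instead?*

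**Definition 1.2.** A *rule* is a continuous function $\gamma:[0,\infty)\to(0,\infty)$, of class $C^\infty$ outside a finite set, such that $\gamma(r)$ is nonincreasing and $r\gamma(r)$ is nondecreasing.

Constants are rules. So are the step sizes $1/(c_0+c_1r^\alpha)$, $\alpha\in(0,1]$, of Choudhury and Loizou [2025], and the clipped step sizes $\min\{c_0,c_1/r\}$ of Vankov et al. [2024].

Given rules $\gamma_1,\dots,\gamma_N$, let $\Gamma(g)$ be the block diagonal matrix with blocks $\gamma_i(\|g_i\|)\mathbf I$. *Player-wise EG* is the iteration
$$\hat x_k=x_k-\Gamma_kF(x_k),\qquad x_{k+1}=x_k-\Gamma_kF(\hat x_k),\qquad \Gamma_k=\Gamma(F(x_k)).\tag{1}$$

**Classes of Games.** A game is *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\mu=0$. It is *$\beta$-cocoercive* if the left side is at least $\beta\|F(x)-F(y)\|^2$, in which case $F$ is monotone and $1/\beta$-Lipschitz. A *zero-sum* game has $N=2$ and $f_1=-f_2=\mathcal L$, with $\mathcal L$ convex-concave.

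### 1.1 Main Contributions

- **Divergence for every adaptive rule.** If some player's rule is not constant, then (1) diverges in some cocoercive game, however small the steps are relative to the Lipschitz constant (Theorem 3.4). This characterizes the rules that work in all monotone games (Corollary 3.5).
- **Convergence for zero-sum and strongly monotone games.** The same method converges in these two classes (Theorems 3.2 and 3.3). The zero-sum guarantee fails if each player has two layers with separate step sizes (Corollary 3.6).
- **A repair without communication.** If each player uses the largest gradient norm it has seen, then $\|F(x_K)\|^2=\mathcal O(1/K)$ in all monotone games (Theorem 3.7).

**Table 1.** EG with step size $\nu/(L_0+L_1r)$.

| Setup | Norm $r$ used by player $i$ | Outcome |
|---|---|---|
| Monotone | $\Vert F(x_k)\Vert$ | converges [Choudhury and Loizou, 2025] |
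| Strongly monotone | $\Vert F_i(x_k)\Vert$ | linear rate (Theorem 3.2) |
| Zero-sum, bounded equilibrium set | $\Vert F_i(x_k)\Vert$ | converges (Theorem 3.3) |
| Monotone, unique equilibrium | $\Vert F_i(x_k)\Vert$ | **can diverge for every $\nu$** (Theorem 3.4) |
| Monotone | $\max_{j\le k}\Vert F_i(x_j)\Vert$ | last-iterate rate (Theorem 3.7) |

## 2 On the Player-wise $(L_0,L_1)$-Lipschitz Assumption

Write $\|z\|_\Gamma^2=\langle z,\Gamma z\rangle$. The step sizes of two players can differ by an arbitrarily large factor. Even so, monotonicity makes $F$ locally Lipschitz in the metric that they define.

**Proposition 2.1.** Suppose $F$ is monotone and satisfies Assumption 1.1. Fix $x$, and let $\Gamma$ have blocks $\gamma_i\mathbf I$, where
$$0<\gamma_i\le\frac{\nu}{L_0+L_1\|F_i(x)\|},\qquad \nu\le\frac1{12N}.\tag{2}$$
Let $\mathcal B$ be the open ball of radius $1/(2L_1)$ around $x$, or the whole space if $L_1=0$. Then for all $y,z\in\mathcal B$,
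$$\|F(y)-F(z)\|_\Gamma\le\tfrac12\|y-z\|_{\Gamma^{-1}}\qquad\text{and}\qquad x-\Gamma F(y)\in\mathcal B .$$

**Example 1.** An $L$-Lipschitz operator with a zero satisfies Assumption 1.1 for all $L_0\ge L$ and $L_1\ge0$. Our counterexample lies in this smaller class.

**Example 2.** Let $F_i(x)=\nabla\varphi_i(w_i)+C_i(x)$, where $\|\nabla^2\varphi_i\|\le A_0+A_1\|\nabla\varphi_i\|$ and the coupling $C_i$ is $L$-Lipschitz and bounded by $B$. The inequality in Assumption 1.1 then holds with $L_0=A_0+L+A_1B$ and $L_1=A_1$.

## 3 Convergence Analysis

By Proposition 2.1, each iteration of (1) is a valid EG step in its own metric. The difficulty is that the metric changes. We track the potential
$$V_k=\Psi(F(x_k)),\qquad \Psi(g)=\sum_i\psi_i(\|g_i\|),\qquad\psi_i(r)=\int_0^r s\,\gamma_i(s)\,ds .$$
The function $\Psi$ is convex and coercive, vanishes only at $0$, and satisfies $\nabla\Psi(g)=\Gamma(g)g$.

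**Lemma 3.1.** Suppose $F$ is $\mu$-strongly monotone with $\mu\ge0$ and satisfies Assumption 1.1. Consider an EG step whose matrix $\Gamma_k$ satisfies (2) at $x_k$, and write $g=F(x_k)$, $\hat g=F(\hat x_k)$. Then $\|g-\hat g\|_{\Gamma_k}\le\frac12\|g\|_{\Gamma_k}$, and
$$\|F(x_{k+1})\|^2_{\Gamma_k}\le\|g\|_{\Gamma_k}^2-\tfrac34\|g-\hat g\|_{\Gamma_k}^2-2\mu\|\Gamma_k\hat g\|^2,\tag{3}$$
$$\|x_{k+1}-x_*\|^2_{\Gamma_k^{-1}}\le\|x_k-x_*\|^2_{\Gamma_k^{-1}}-\tfrac34\|g\|^2_{\Gamma_k}.\tag{4}$$
If $\Gamma_k=\Gamma(g)$, then also
$$V_{k+1}\le V_k-\tfrac38\|g-\hat g\|^2_{\Gamma_k}-\mu\|\Gamma_k\hat g\|^2.\tag{5}$$

Thus the gradients stay bounded, and the question is whether the iterates do. Below, $M_0=\sum_i\|F_i(x_0)\|$. All proofs are in the supplementary material.

### 3.1 Convergence Guarantees for Strongly Monotone Games

**Theorem 3.2.** Suppose $F$ is $\mu$-strongly monotone with $\mu>0$ and satisfies Assumption 1.1 with $L_1>0$. Let $\gamma_i(r)=\nu/(L_0+L_1r)$ with $\nu\le1/(12N)$. Then (1) satisfies
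$$V_{k+1}\le V_k-\min\Big\{\frac{\nu\mu}{4L_0}V_k,\ \frac{\nu^2\mu}{8L_1^2}\Big\}.$$

Since $V_0\le\nu M_0/L_1$, the potential contracts by the factor $1-\nu\mu/(4L_0)$ after at most $8L_1M_0/(\nu\mu)$ iterations. For fixed $N$, this rate has the same order as with the shared step size.

### 3.2 Convergence Guarantees for Zero-Sum Games

**Theorem 3.3.** Suppose a zero-sum game satisfies Assumption 1.1 and its equilibrium set $X_*$ is bounded. Let $\gamma_1,\gamma_2$ be any rules with $\gamma_i(r)\le\frac{1}{24(L_0+L_1r)}$. Then, from every $x_0$, the iterates of (1) satisfy $F(x_k)\to0$ and $\operatorname{dist}(x_k,X_*)\to0$.

The theorem does not assume that $\|F\|$ grows at infinity, so (5) alone does not bound the iterates. The proof shows that, far from $X_*$, any player with a large action is pulled inward by its own gradient. The ratio of the two step sizes then does not matter.

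### 3.3 Divergence for Monotone Games

Our main result shows that this protection is absent in general-sum games.

**Theorem 3.4.** Let $\gamma_1,\gamma_2$ be rules, not both constant, and let $L>0$. There are a two-player game on $\mathbb R^9\times\mathbb R^9$, a point $x_0$ and a constant $c>0$ such that:

1. each loss is a strongly convex quadratic in the player's own action;
2. $F$ is $1/L$-cocoercive, and $0$ is its only zero;
3. the iterates of (1) satisfy $\|x_k\|\ge ck$ and $\|F(x_k)\|\ge c$ for all $k$.

EG with the shared $(L_0,L_1)$ step size solves this game whenever $L_0\ge L$ [Choudhury and Loizou, 2025, Theorem 3.6]. By cocoercivity, so does gradient play with the constant step $1/L$.

In the example, the players follow a widening helix whose axis points away from the equilibrium. The sum of their forces along the axis always points inward, as monotonicity requires. However, the two forces mostly have opposite signs, and the rotation modulates the gradient norms so that the player pushing outward takes, on average, the larger step. The rotation gradually slows down, which keeps the total decrease in (5) too small to stop it.

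**Corollary 3.5.** For $N\ge2$ and rules $\gamma_1,\dots,\gamma_N$, the following are equivalent.

- (a) For some $L>0$, iteration (1) converges to the equilibrium from every $x_0$, in every monotone $L$-Lipschitz $N$-player game with a unique equilibrium.
- (b) All the rules are constant.

Iteration (1) also makes sense when the blocks are layers of a model. The next result shows that Theorem 3.3 depends on having one step size per player.

**Corollary 3.6.** Let $\gamma_1,\gamma_2,L$ be as in Theorem 3.4. There is a convex-concave $\mathcal L$ on $\mathbb R^{18}\times\mathbb R^{18}$, with $L$-Lipschitz gradient and a unique saddle point, for which (1) diverges from some $x_0$ when each player has two blocks with rules $\gamma_1,\gamma_2$.

### 3.4 Convergence Guarantees with a Running Maximum

The counterexample needs step sizes that go both up and down. A running maximum, as in AMSGrad [Reddi et al., 2018], prevents this.

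**Theorem 3.7.** Suppose $F$ is monotone and satisfies Assumption 1.1 with $L_1>0$. Run (1) with the blocks of $\Gamma_k$ replaced by $\gamma_{i,k}\mathbf I$, where $\gamma_{i,k}=\nu/(L_0+L_1\max_{j\le k}\|F_i(x_j)\|)$ and $\nu\le1/(12N)$. Then
$$\|F(x_K)\|^2\le\frac{4L_0^2\,(2+L_1M_0/L_0)^{N+1}\,\|x_0-x_*\|^2}{3\nu^2(K+1)}.$$

Each player stores one number and communicates nothing. The constant is exponential in $N$, and we do not claim that it is sharp.

## 4 Conclusion

The shared norm in the $(L_0,L_1)$ step size is essential for general monotone games. No adaptive rule of a player's current gradient norm can replace it, although such rules suffice in zero-sum and strongly monotone games.

Our counterexample has one divergent starting point, and its operator is Lipschitz but need not be $C^1$. We do not know whether divergence can occur from an open set, or with one-dimensional blocks. Theorem 3.3 gives no rate and does not cover unbounded equilibrium sets.

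## References

- Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- S. Choudhury, N. Loizou. Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems. *NeurIPS*, 2025. arXiv:2510.22421.
- P. L. Combettes, B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 2013.
- S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. ANU*, 1988.
- E. Gorbunov, N. Loizou, G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*, 2022.
- E. Greenberg, N. Loizou. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886, 2026.
- Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos. Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. *COLT*, 2021.
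- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody*, 1976.
- E. Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Analysis*, 1985.
- E. Laude, P. Patrinos. Anisotropic proximal point algorithm. arXiv:2312.09834, 2023.
- C. Maddison, D. Paulin, Y. W. Teh, A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 2021.
- A. McLennan, R. Tourky. Imitation games and computation. *Games Econ. Behav.*, 2010.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part III: oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296, 2026.
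- E. Ryu, A. Taylor, C. Bergeling, P. Giselsson. Operator splitting performance estimation. *SIAM J. Optim.*, 2020.
- D. Vankov, A. Nedić, L. Sankar. Generalized smooth variational inequalities: methods with adaptive stepsizes. *ICML*, 2024.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.

# Supplementary Material

Section A discusses related work, and Section B records two standard facts. Section C proves the convergence results, and Section D constructs the counterexample.

## A Further Related Work

**Relaxed Lipschitz Conditions.** The $(L_0,L_1)$ condition is due to Zhang et al. [2020], and Vankov et al. [2024] extended it to operators. Greenberg and Loizou [2026] treat constraints and past extragradient. Rudomanov et al. [2026] determine the oracle complexity of the monotone problem up to a logarithmic factor. These results concern centralized methods, which see all of $F$.

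**Player-wise Steps and Preconditioning.** Hsieh et al. [2021] prove convergence in Lipschitz games with player-specific adaptive step sizes, which are nonincreasing in time.

The closest work is Laude and Patrinos [2023]. They study the proximal point method with a dual space preconditioner in the sense of Maddison et al. [2021], and $\nabla\Psi$ is a map of this kind. They note that the classical analysis needs an isotropic preconditioner, and they obtain convergence along subsequences by a Fejér argument in the dual space. Inequality (5) is an EG counterpart of that idea. Theorems 3.3 and 3.4 decide whether the iterates have cluster points at all.

Reddi et al. [2018] showed that step sizes correlated with the gradient can reverse the drift of Adam on time-varying or stochastic losses. In Theorem 3.4 the operator is fixed, deterministic and monotone, so the dynamics must sustain the oscillation themselves.

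**Borrowed Tools.**

- Inequality (3) is the known monotonicity of the EG residual [Gorbunov et al., 2022; Cai et al., 2022], written in a weighted norm.
- Theorem 3.7 uses a variable metric argument in the style of Combettes and Vũ [2013].
- The claim in Section C.4 reflects the product structure of conjugate saddle functions [Rockafellar, 1970].
- Interpolating operators by Kirszbraun's theorem is standard [Ryu et al., 2020].
- The losses (14) form a kind of imitation game [McLennan and Tourky, 2010].
- Corollary 3.6 uses a smoothed form of the representations of Krauss [1985] and Fitzpatrick [1988].

## B Technical Lemmas

**Lemma B.1 (Minty).** If $F$ is continuous and $\langle F(y),y-x\rangle\ge0$ for all $y$, then $F(x)=0$.

*Proof.* Take $y=x-tF(x)$, divide by $t$, and let $t\downarrow0$. ∎

**Lemma B.2.** Suppose a set of pairs $(\xi,h)\in\mathbb R^n\times\mathbb R^n$ satisfies $\langle h-h',\xi-\xi'\rangle\ge\beta\|h-h'\|^2$ for any two of its members, where $\beta>0$. Then it lies in the graph of a $\beta$-cocoercive map $H:\mathbb R^n\to\mathbb R^n$.

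*Proof.* The inequality says exactly that $\xi\mapsto\xi-2\beta h$ is well defined and 1-Lipschitz. By Kirszbraun [1934], this map has a 1-Lipschitz extension $R$ to $\mathbb R^n$. Take $H=(\mathbf I-R)/(2\beta)$. ∎

## C Proofs of the Convergence Guarantees

### C.1 Proof of Proposition 2.1

Let $\ell_i(y)=L_0+L_1\|F_i(y)\|$ and $\ell_i=\ell_i(x)$. The operator $F$ is locally Lipschitz, and the Jacobian of $F_i$ has norm at most $\ell_i(y)$ wherever it exists. Hence $\log\ell_i(\cdot)$ is $L_1$-Lipschitz, and $\ell_i(y)\le2\ell_i$ on $\mathcal B$.

At almost every point of $\mathcal B$, the Jacobian $\mathbf J$ of $F$ therefore has blocks with $\|\mathbf J_{ij}\|\le2\ell_i$. Since $\mathbf J+\mathbf J^\top\succeq0$, we have $\|\mathbf J_{ij}+\mathbf J_{ji}^\top\|\le4\sqrt{\ell_i\ell_j}$. One of $\|\mathbf J_{ij}\|$ and $\|\mathbf J_{ji}\|$ is at most $2\sqrt{\ell_i\ell_j}$, so both are at most $6\sqrt{\ell_i\ell_j}$. Thus $\|\Gamma^{1/2}\mathbf J\Gamma^{1/2}\|\le6N\nu\le\frac12$, which gives the first claim.

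If $L_1>0$, each block of $\Gamma F(y)$ has norm at most $2\nu/L_1$. Hence $\|\Gamma F(y)\|\le1/(6L_1)$, which gives the second claim. ∎

### C.2 Proof of Lemma 3.1

Write $\Gamma=\Gamma_k$ and $g^+=F(x_{k+1})$. Proposition 2.1 gives $\hat x_k,x_{k+1}\in\mathcal B$, and hence
$$\|g-\hat g\|_\Gamma\le\tfrac12\|g\|_\Gamma,\qquad\|g^+-\hat g\|_\Gamma\le\tfrac12\|g-\hat g\|_\Gamma .$$
Strong monotonicity at $x_k,x_{k+1}$ gives $\langle g-g^+,\Gamma\hat g\rangle\ge\mu\|\Gamma\hat g\|^2$. Now (3) follows from the identity
$$\|g^+\|_\Gamma^2-\|g\|_\Gamma^2=\|g^+-\hat g\|_\Gamma^2-\|g-\hat g\|_\Gamma^2-2\langle g-g^+,\Gamma\hat g\rangle .$$

Since $\langle\hat g,\hat x_k-x_*\rangle\ge0$, the squared distance in (4) changes by at most $\|\hat g\|_\Gamma^2-2\langle\hat g,\Gamma g\rangle=\|g-\hat g\|_\Gamma^2-\|g\|_\Gamma^2$. This proves (4).

Finally, $\gamma_i$ is nonincreasing, so $\psi_i(r')-\psi_i(r)\le\frac12\gamma_i(r)(r'^2-r^2)$ for all $r,r'\ge0$. Summing over $i$ and using (3) gives (5). ∎

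### C.3 Proof of Theorem 3.2

Perturbing $x_*$ within one block shows that $\mu\le L_0$, so $\mu\Gamma_k\preceq\frac38\mathbf I$. With $D=\|\Gamma_kg\|$, inequality (5) gives
$$V_k-V_{k+1}\ge\mu\|\Gamma_k(g-\hat g)\|^2+\mu\|\Gamma_k\hat g\|^2\ge\tfrac\mu2D^2 .$$
Let $U=\|g\|^2_{\Gamma_k}$. Then $U\ge V_k$, because $r\gamma_i(r)$ is nondecreasing. Multiply $\nu=\gamma_i(L_0+L_1\|g_i\|)$ by $\gamma_i\|g_i\|^2$ and sum over $i$ to get $\nu U\le L_0D^2+L_1DU$. Hence either $D\ge\nu/(2L_1)$ or $D^2\ge\nu V_k/(2L_0)$. ∎

### C.4 Proof of Theorem 3.3

Translate so that $0\in X_*$. By (5), $F(x_k)$ is bounded, so the step sizes lie between two positive constants. By Lemma 3.1, $F(\hat x_k)$ is bounded too. Thus $\hat x_k-x_k$ and $x_{k+1}-x_k$ are bounded.

**Claim.** For every $C$ there are $c,R>0$ such that $\langle F_i(x),w_i\rangle\ge c\|x\|$ whenever $\|F(x)\|\le C$, $\|x\|\ge R$ and $\|w_i\|\ge\|x\|/2$.

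Suppose this fails, say for $i=1$. Then there are points $x^n$ with
$$\|x^n\|\to\infty,\quad x^n/\|x^n\|\to(a_1,a_2),\quad F(x^n)\to(p_1,p_2),\quad a_1\ne0,\quad\langle p_1,a_1\rangle\le0 .$$
For any $x,y,z$, convexity and concavity give
$$\mathcal L(y)+\langle F_1(y),w_1-y_1\rangle\le\mathcal L(w_1,y_2)\le\mathcal L(x)+\langle F_2(x),w_2-y_2\rangle,$$
$$-\mathcal L(z)+\langle F_2(z),w_2-z_2\rangle\le-\mathcal L(z_1,w_2)\le-\mathcal L(x)+\langle F_1(x),w_1-z_1\rangle .$$
Add these at $x=x^n$, divide by $\|x^n\|$, and pass to the limit:
$$\langle F_1(y),a_1\rangle+\langle F_2(z),a_2\rangle\le\langle p_1,a_1\rangle+\langle p_2,a_2\rangle .$$
Taking $z=x^m$ and $m\to\infty$ gives $\langle F_1(y),a_1\rangle\le0$ for all $y$. Since $\langle F(y),y\rangle\ge0$, it follows that $\langle F(y),y-(ta_1,0)\rangle\ge0$ for all $y$ and all $t\ge0$. By Lemma B.1, $X_*$ contains a ray. This contradiction proves the claim.

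**Boundedness.** Let $b_k=\max_i\|w_{i,k}\|$, and let $\gamma_{i,k}$ be the step size of player $i$. We have
$$\|w_{i,k+1}\|^2=\|w_{i,k}\|^2-2\gamma_{i,k}\langle F_i(\hat x_k),\hat w_{i,k}\rangle+\mathcal O(1).$$
Suppose $b_k$ is large. If $\|\hat w_{i,k}\|\ge\|\hat x_k\|/2$, the claim gives $\|w_{i,k+1}\|\le\|w_{i,k}\|$. Otherwise, $\|w_{i,k+1}\|\le b_k/\sqrt2+\mathcal O(1)\le b_k$. So $b_{k+1}\le b_k$ above a fixed threshold. Since the increments are bounded, so is $(x_k)$.

**Convergence.** Let $\bar x$ be a cluster point and $\bar g=F(\bar x)$. The update map is continuous, so the potential equals $\lim_kV_k$ along the whole orbit $(\bar x_j)$ of $\bar x$. By (5), $F$ is then constant along this orbit, and $\bar x_j=\bar x-j\,\Gamma(\bar g)\bar g$. Monotonicity requires $\langle\bar g,\bar x_j\rangle\ge0$ for all $j$, which forces $\bar g=0$. Thus every cluster point lies in $X_*$. ∎

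### C.5 Proof of Theorem 3.7

Let $W_k=\|F(x_k)\|^2_{\Gamma_k}$. By (3) and $\Gamma_{k+1}\preceq\Gamma_k$, this sequence is nonincreasing, and $W_0\le\nu M_0/L_1$.

Whenever $r=\|F_i(x_k)\|$ equals the running maximum, we therefore have $L_1r^2\le M_0(L_0+L_1r)$, so $r\le M_0+L_0/L_1$. Hence all steps are at least $\underline\gamma=\nu/(2L_0+L_1M_0)$.

Let $P_k=\prod_i\gamma_{i,k}$. The diagonal entries of $P_k\Gamma_k^{-1}$ are products of step sizes, so they are nonincreasing in $k$. Multiplying (4) by $P_k$ and telescoping gives
$$\tfrac34(K+1)P_KW_K\le(\nu/L_0)^{N-1}\|x_0-x_*\|^2 .$$
It remains to use $P_KW_K\ge\underline\gamma^{N+1}\|F(x_K)\|^2$. ∎

## D Proofs of the Divergence Results

We first construct a helix with outward drift. We then slow down its rotation, and finally build a game in which (1) follows it.

Assume that $\gamma_1$ is not constant. Choose $\bar r_1,\bar r_2>0$ such that $\gamma_i$ is smooth near $\bar r_i$ and $\gamma_1'(\bar r_1)<0$. Set
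$$\bar\gamma_i=\gamma_i(\bar r_i),\qquad m=\bar r_1^2\bar\gamma_1+\bar r_2^2\bar\gamma_2,\qquad p_i=\bar r_i^2\bar\gamma_i/m,\qquad s_1=p_2,\qquad s_2=-p_1 .$$
Identify $\mathbb R^9$ with $\mathbb C^4\times\mathbb R$, write $v=(v^1,\dots,v^5)$, and let $e=(0,0,0,0,1)$. Define
$$\mathbf Sv=\tfrac14\big(v^2+v^3+v^4+v^5,\ v^1,\ v^1,\ v^1,\ \operatorname{Re}v^1\big),\qquad\mathbf T_i=\bar r_i\bar\gamma_i(\mathbf I+s_i\mathbf S)^{1/2}.$$
The map $\mathbf S$ is symmetric with $\|\mathbf S\|\le\frac12$, so each $\mathbf T_i$ is positive definite. The players will move with $w_i\approx\mathbf T_i\xi$ for a common point $\xi$. Let $\varrho(T)=\operatorname{dist}(T,2\pi\mathbb Z)$.

### D.1 A Helix with Outward Drift

**Lemma D.1.** There are $\lambda_0\in(0,1)$ and smooth functions $v\in\mathbb R^9$, $g=(g_1,g_2)\in\mathbb R^{18}$ and $\tau>0$ of $(\theta,\lambda)\in\mathbb R\times[0,\lambda_0]$, all $2\pi$-periodic in $\theta$, such that $\Psi$ is smooth near the range of $g$ and $h=\frac12(\mathbf T_1g_1+\mathbf T_2g_2)$ satisfies the following.

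- (i) $\nabla\Psi(g)=-\tau(\mathbf T_1v,\mathbf T_2v)$, and $v,\mathbf Sv$ are linearly independent.
- (ii) The mean of $v$ over $\theta$ is $b(\lambda)e$ with $b(0)>0$. Also $\langle h,e\rangle=\zeta-\kappa\lambda$ for constants $\zeta,\kappa>0$.
- (iii) $\langle\partial_\lambda h,v\rangle<0$.
- (iv) For some $c_0>0$ and all $s,t,\lambda$,
$$Q:=\Big\langle h(t,\lambda)-h(s,\lambda),\int_s^tv(\theta,\lambda)\,d\theta\Big\rangle\ge c_0\,\varrho(t-s)^4 .$$

*Proof.* **Step 1: matching the step sizes.** For small $\delta$, let $n_1=1+\delta/p_1$ and $n_2=1-\delta/p_2$. Then
$$\textstyle\sum_ip_is_i=0,\qquad\sum_ip_in_i=1,\qquad\sum_ip_in_is_i=\delta .$$
Put $r_i=A\,n_i\bar r_i\sqrt{1+s_ia}$, and consider the following equations for $(A,a)$:
$$\sum_i\psi_i(r_i)=\sum_i\psi_i(\bar r_i)+\lambda,\qquad\frac{n_1\gamma_1(r_1)}{\bar\gamma_1}-\frac{n_2\gamma_2(r_2)}{\bar\gamma_2}=0.\tag{6}$$
They hold at $(A,a,\delta,\lambda)=(1,0,0,0)$. There, the first equation linearizes to $m\,dA=d\lambda$, and the $a$-derivative of the second is
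$$\tfrac12\big(p_2\bar r_1\gamma_1'(\bar r_1)/\bar\gamma_1+p_1\bar r_2\gamma_2'(\bar r_2)/\bar\gamma_2\big)<0 .$$
This is the only place where adaptivity is used. The implicit function theorem gives smooth solutions $A(\delta,\lambda)$ and $a(\delta,\lambda)$, with $A(\delta,0)=1+\mathcal O(\delta^2)$.

For any $v\ne0$ with $\langle v,\mathbf Sv\rangle=a\|v\|^2$, define
$$g_i=-\frac{An_i}{\bar\gamma_i\|v\|}\mathbf T_iv,\qquad\text{so that}\qquad\|g_i\|=r_i,\qquad h=-\frac{mA}{2\|v\|}(v+\delta\mathbf Sv).\tag{7}$$
By the second equation of (6), the identity in (i) holds with $\tau=An_1\gamma_1(r_1)/(\bar\gamma_1\|v\|)$.

**Step 2: the first three coordinates.** Let
$$u=(\mathrm e^{\mathrm i\theta},\ \mathrm i\mathrm e^{-\mathrm i\theta},\ \mathrm i\mathrm e^{3\mathrm i\theta},\ 0,\ 0),\qquad\chi=2\cos2\theta-2\cos\theta,$$
$$(k_1,k_2,k_3)=(1,-1,3),\qquad(\sigma_1,\sigma_2,\sigma_3)=\big(\tfrac12,\tfrac14,-\tfrac34\big).$$
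Then $\|u\|^2=3$ and $\langle u,\mathbf Su\rangle=\frac12\operatorname{Re}(2\mathrm i\cos2\theta)=0$.

For $j=1,2,3$, the coefficient of $\mathrm e^{\mathrm ik_j\theta}$ in $\chi(\mathbf Su)^j$ is $\mathrm i/2$, $1/4$ and $1/4$, respectively. Hence $(\chi(\mathbf Su)^j)'+\sigma_ju^j$ contains neither the frequency $k_j$ nor the frequency $0$. So there is a trigonometric polynomial $y^j$, also without these two frequencies, such that
$$\big(y^j+\chi(\mathbf Su)^j\big)'=\mathrm ik_jy^j-\sigma_ju^j.\tag{8}$$
With $y=(y^1,y^2,y^3,0,0)$, equation (8) and $\langle u,\mathbf Su\rangle\equiv0$ give
$$\langle u,y\rangle'=-\langle u,(\chi\mathbf Su)'\rangle-\textstyle\sum_j\sigma_j=0 .$$
Since $\langle u,y\rangle$ has mean zero, it vanishes identically. For a small parameter $\epsilon$, set $\delta=\epsilon\chi(\theta)$ and $v^j=u^j+\epsilon y^j$ for $j\le3$.

**Step 3: the last two coordinates.** Write $v^4=\big(f+\mathrm i(c_1\cos\theta+c_2\sin\theta)\big)\mathrm e^{\mathrm i\theta}$, with $f,c_1,c_2$ real. For each $\theta$, determine $(f,v^5)$ from
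$$\langle v,\mathbf Sv\rangle=a(\delta,\lambda)\|v\|^2,\qquad-\frac{\sqrt3\,A(\delta,\lambda)}{\|v\|}\Big(v^5+\frac\delta4\operatorname{Re}v^1\Big)=\frac\epsilon8-\lambda.\tag{9}$$
At $\epsilon=\lambda=0$ these read $f+v^5\cos\theta=0$ and $v^5/\|v\|=0$. For every $(c_1,c_2)$ the solution is $f=v^5=0$, and the Jacobian there is invertible. By the implicit function theorem and compactness of the circle, (9) has a smooth periodic solution for small $(c_1,c_2,\epsilon,\lambda)$.

At $\epsilon=\lambda=0$, the mean of $v^4$ is $\frac{\mathrm i}2(c_1+\mathrm ic_2)$. A second use of the implicit function theorem gives smooth $c_1(\epsilon,\lambda)$ and $c_2(\epsilon,\lambda)$, vanishing at the origin, for which $v^4$ has mean zero.

Now $v$ is smooth in $(\theta,\epsilon,\lambda)$ and equals $u$ at $\epsilon=\lambda=0$. Define $g$ by (7).

**Step 4: properties (i)–(iii).** The vectors $u$ and $\mathbf Su$ are orthogonal and nonzero, so (i) holds for small parameters.

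By (7) and (9), $\langle h,e\rangle=\kappa(\epsilon/8-\lambda)$ with $\kappa=m/(2\sqrt3)$. At $\lambda=0$ we have $v^4,v^5=\mathcal O(\epsilon)$, $\|v\|^2=3+\mathcal O(\epsilon^2)$ and $A=1+\mathcal O(\epsilon^2)$. Therefore
$$h=-\kappa(v+\epsilon\chi\mathbf Su)+\mathcal O(\epsilon^2),\qquad v^5=-\epsilon\big(\tfrac18+\tfrac14\chi\cos\theta\big)+\mathcal O(\epsilon^2).\tag{10}$$
By smoothness, these expansions can be differentiated in $\theta$. The mean of $\chi\cos\theta$ is $-1$, so $b(0)=\epsilon/8+\mathcal O(\epsilon^2)$. This proves (ii) for small $\epsilon>0$.

By (6), $\Psi(g)$ equals $\lambda$ plus a constant. Differentiating and using (i) gives
$$\langle\partial_\theta h,v\rangle=0,\qquad\langle\partial_\lambda h,v\rangle=-1/(2\tau),\tag{11}$$
which proves (iii).

**Step 5: property (iv).** By (ii), $Q$ is $2\pi$-periodic in $t$, so we may assume that $T=t-s$ lies in $[-\pi,\pi]$. At $\lambda=0$, equations (8) and (10) give
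$$\partial_\theta h^j=\kappa(-\mathrm ik_j+\epsilon\sigma_j)v^j+\mathcal O(\epsilon^2),\qquad j=1,2,3 .$$
Multiplication by $\mathrm ik_j$ is skew and contributes nothing to $Q$. The fourth coordinate contributes $\mathcal O(\epsilon^2)$, and the fifth contributes $0$. Hence $Q=\kappa\epsilon Q_0(T)+R$, where $R$ and its derivatives in $(s,t)$ up to order four are $\mathcal O(\epsilon^2+\lambda)$, and
$$Q_0(T)=\sum_{j\le3}\sigma_j\Big|\int_s^tu^j\Big|^2=3\sin^2\tfrac T2-\tfrac13\sin^2\tfrac{3T}2=\tfrac83\sin^4\tfrac T2\,\big(3-2\sin^2\tfrac T2\big).$$
With the midpoint of $s$ and $t$ fixed, $Q$ is even in $T$, and its $T^2$ coefficient vanishes by (11). So $Q$, $Q_0$ and $R$ all vanish to fourth order at $T=0$. Taylor's theorem gives $|R|\le C(\epsilon^2+\lambda)T^4$, whereas $Q_0(T)\ge\frac83(T/\pi)^4$. Fix a small $\epsilon>0$ and take $\lambda_0=\epsilon^2$. ∎

### D.2 Slowing Down the Rotation

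For $t\ge t_1:=\lambda_0^{-4}$, define
$$\lambda_t=t^{-1/4},\qquad Y(t)=h(t,\lambda_t),\qquad X(t)=\int_{t_1}^t\theta^2v(\theta,\lambda_\theta)\,d\theta .$$

**Lemma D.2.** We have $X(t)=\frac13b(0)t^3e+o(t^3)$. Moreover, there are $c,t_0>0$ such that for all $t>s\ge t_0$,
$$\langle Y(t)-Y(s),X(t)-X(s)\rangle\ge c\,t^{3/4}(t-s)^2 .$$

*Proof.* Let $T=t-s$, $\varrho=\varrho(T)$, $\ell=\lambda_s-\lambda_t$, $P=\int_s^t\theta^2d\theta$ and $\Delta X=X(t)-X(s)$. Then $P\ge t^2T/3$ and $\ell\ge t^{-5/4}T/4$, so $\ell P\ge t^{3/4}T^2/12$. It suffices to bound the inner product below by a positive multiple of $\ell P$.

Let $\Pi(\theta,\lambda)=\int_s^\theta(v(\cdot,\lambda)-b(\lambda)e)$. By periodicity, $\|\Pi\|+\|\partial_\lambda\Pi\|\le C\varrho(\theta-s)$. Differentiating $\theta^2\Pi(\theta,\lambda_\theta)$ and integrating over $[s,t]$ gives
$$\Delta X=e\int_s^t\theta^2b(\lambda_\theta)\,d\theta+t^2\,\Pi(t,\lambda_t)+\mathcal O\big(tT\min\{1,T\}\big).\tag{12}$$
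Taking $s=t_1$ proves the first claim. For the second, split $Y(t)-Y(s)=U+W$, where
$$U=h(t,\lambda_t)-h(s,\lambda_t),\qquad W=-\int_{\lambda_t}^{\lambda_s}\partial_\lambda h(s,\lambda)\,d\lambda .$$

*The term $U$.* We have $U\perp e$ and $\|U\|\le C\varrho$. Use (12), property (iv), Young's inequality with exponents $4$ and $4/3$, and the bound $(T\min\{1,T\})^{4/3}\le T^2$. This gives
$$\begin{aligned}\langle U,\Delta X\rangle&\ge t^2\Big(c_0\varrho^4-C\varrho\,\frac{T\min\{1,T\}}t\Big)\\&\ge\frac{c_0}2t^2\varrho^4-C't^{2/3}T^2\ \ge\ \frac{c_0}2t^2\varrho^4-12C't^{-1/12}\ell P .\end{aligned}$$

*The term $W$, short intervals.* By (iii) and uniform continuity, there are $T_0,c>0$ such that $\langle W,\Delta X\rangle\ge c\,\ell P$ whenever $T\le T_0$ and $s$ is large.

*The term $W$, long intervals.* Let $T\ge T_0$. We have $\langle W,e\rangle=\kappa\ell$ and $\|W\|\le C\ell$. For large $s$, equation (12) gives
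$$\langle W,\Delta X\rangle\ge\tfrac12\kappa b(0)\,\ell P-Ct^2\ell\varrho-C\ell P/t .$$
By Young's inequality, $Ct^2\ell\varrho\le\frac{c_0}2t^2\varrho^4+C't^2\ell^{4/3}$. Also $t^2\ell^{4/3}\le3T_0^{-1}\lambda_s^{1/3}\ell P$.

Add the bounds for $U$ and $W$. In both cases, the remaining error terms are $o(1)\,\ell P$ as $s\to\infty$, uniformly in $t>s$. ∎

### D.3 Proof of Theorem 3.4

We first choose a small $\Lambda>0$ and then a large $\theta_0$. Constants may depend on $\Lambda$, but not on $\theta_0$.

**Step 1: a restoring force.** Define
$$\mathbf Bx=\mathbf T_1^{-1}w_1-\mathbf T_2^{-1}w_2,\qquad\mathbf Eh=(\mathbf T_1^{-1}h,\mathbf T_2^{-1}h),\qquad q=\tfrac12(\mathbf T_1g_1-\mathbf T_2g_2).$$
Then $g=\mathbf Eh+\mathbf B^\top q$, and $\mathbf B\nabla\Psi(g)=0$ by (i).

The $i$-th block of $\nabla^2\Psi(g)$ is positive semidefinite, and its kernel lies in the span of $g_i$, which is the span of $\mathbf T_iv$. A vector in the kernel of $\mathbf B\nabla^2\Psi(g)\mathbf B^\top$ is therefore a multiple of both $v+s_1\mathbf Sv$ and $v+s_2\mathbf Sv$. By (i), it is zero. By compactness, there are $m_0,\eta>0$ such that
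$$m_0\mathbf I\preceq\mathbf B\nabla^2\Psi(g+\mathbf B^\top z)\mathbf B^\top\preceq C\mathbf I\qquad\text{for all }\theta,\lambda\text{ and }\|z\|\le\eta .$$

**Step 2: the iterates.** Let $\bar g_k,\bar v_k,\bar q_k,\bar\tau_k$ denote the values of $g,v,q,\tau$ at $(\theta_k,\lambda_{\theta_k})$, where
$$\omega_k=\theta_k^{-2},\qquad\theta_{k+1}=\theta_k+\bar\tau_k\omega_k .$$
Write $X_k=X(\theta_k)$ and $Y_k=Y(\theta_k)$. Then $\theta_k^3\ge\theta_0^3+ck$, and
$$X_{k+1}-X_k=\bar\tau_k\bar v_k+\mathcal O(\omega_k),\qquad Y_{k+1}-Y_k=\mathcal O(\omega_k),\qquad\bar q_{k+1}-\bar q_k=\mathcal O(\omega_k).$$
Start from $x_0=(\mathbf T_1(X_0+\bar q_0/\Lambda),\ \mathbf T_2X_0)$ and define
$$\begin{aligned}G_k&=\mathbf EY_k+\Lambda\mathbf B^\top\mathbf Bx_k,&\hat x_k&=x_k-\Gamma(G_k)G_k,\\ \hat G_k&=\mathbf EY_{k+1}+\Lambda\mathbf B^\top\mathbf B\hat x_k,&x_{k+1}&=x_k-\Gamma(G_k)\hat G_k .\end{aligned}$$
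Let $z_k=\Lambda\mathbf Bx_k-\bar q_k$, so that $z_0=0$ and $G_k=\bar g_k+\mathbf B^\top z_k$. If $\|z_k\|\le\eta$, Step 1 gives $\mathbf B\Gamma(G_k)G_k=\mathbf W_kz_k$, with $\mathbf W_k$ symmetric and $m_0\mathbf I\preceq\mathbf W_k\preceq C\mathbf I$. Consequently,
$$\hat G_k=G_k-\Lambda\mathbf B^\top\mathbf W_kz_k+\mathcal O(\omega_k),$$
$$z_{k+1}=\big(\mathbf I-\Lambda\mathbf W_k+\Lambda^2\mathbf B\Gamma(G_k)\mathbf B^\top\mathbf W_k\big)z_k+\mathcal O(\omega_k).$$
Fix $\Lambda$ so small that $8\Lambda\max_i\|\mathbf T_i^{-1}\|^2\le L$ and the last matrix has norm at most $1-\Lambda m_0/2$. Then $\|z_{k+1}\|\le(1-\Lambda m_0/2)\|z_k\|+C_1\omega_k$.

For large $\theta_0$ we have $\omega_{k+1}\ge(1-\Lambda m_0/4)\omega_k$. Induction then gives $\|z_k\|\le4C_1\omega_k/(\Lambda m_0)\le\eta$ for all $k$. Hence $G_k$ and $\hat G_k$ both equal $\bar g_k+\mathcal O(\omega_k)$, and (i) yields
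$$\mathbf T_i^{-1}(w_{i,k+1}-w_{i,k})=X_{k+1}-X_k+\mathcal O(\omega_k),\qquad\hat x_k=x_{k+1}+\mathcal O(\omega_k).\tag{13}$$

**Step 3: interpolation.** Fix $i$. Let $\mathcal A_k=\{\mathbf T_i^{-1}w_{i,k},\ \mathbf T_i^{-1}\hat w_{i,k-1}\}$, omitting the second point when $k=0$. For $k<l$, $\xi\in\mathcal A_k$ and $\xi'\in\mathcal A_l$, summing (13) gives
$$\xi'-\xi=X_l-X_k+\mathcal O(\theta_l-\theta_k).$$
Also $\|Y_l-Y_k\|\le C(\theta_l-\theta_k)$. For large $\theta_0$, Lemma D.2 gives
$$\langle Y_l-Y_k,\xi'-\xi\rangle\ge(c\,\theta_0^{3/4}-C)(\theta_l-\theta_k)^2\ge\tfrac2\Lambda\|Y_l-Y_k\|^2 .$$

Next, each $\xi\in\mathcal A_k$ equals $X_k+\mathcal O(\theta_k)=\frac13b(0)\theta_k^3e+o(\theta_k^3)$. Let $\rho=\frac12\min\{\zeta,\Lambda\}$. For $\|y\|\le1$ and large $\theta_0$, property (ii) gives
$$\langle Y_k-\rho y,\ \xi-y\rangle\ge\tfrac13b(0)\theta_k^3\big(\tfrac\zeta2-o(1)\big)\ge\tfrac2\Lambda\|Y_k-\rho y\|^2 .$$
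The inequality of Lemma B.2, with $\beta=2/\Lambda$, is immediate for two pairs $(y,\rho y)$ and for two pairs with the same value $Y_k$. So there is a $\frac2\Lambda$-cocoercive map $H_i$ on $\mathbb R^9$ with
$$H_i=Y_k\ \text{ on }\mathcal A_k,\qquad H_i(y)=\rho y\ \text{ for }\|y\|\le1 .$$

**Step 4: the game.** With $\xi_i=\mathbf T_i^{-1}w_i$, define
$$f_1=\langle H_2(\xi_2),\xi_1\rangle+\tfrac\Lambda2\|\xi_1-\xi_2\|^2,\qquad f_2=\langle H_1(\xi_1),\xi_2\rangle+\tfrac\Lambda2\|\xi_1-\xi_2\|^2.\tag{14}$$
Part 1 of the theorem is clear. The operator of this game is
$$F(x)=\big(\mathbf T_1^{-1}H_2(\xi_2),\ \mathbf T_2^{-1}H_1(\xi_1)\big)+\Lambda\mathbf B^\top\mathbf Bx .$$
Thus $F(x_k)=G_k$ and $F(\hat x_k)=\hat G_k$, so the sequence of Step 2 is exactly the run of (1) from $x_0$. We have $\|x_k\|\ge c\,\theta_k^3\ge c'k$. Also $F(x_k)=\bar g_k+\mathcal O(\omega_k)$, and $g$ is bounded away from $0$. This proves part 3.

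For part 2, let $\Delta$ denote the difference between the values at two points, and let $D=\Delta\xi_1-\Delta\xi_2$. Using $|\langle\Delta H_i,D\rangle|\le\frac1\Lambda\|\Delta H_i\|^2+\frac\Lambda4\|D\|^2$, we get
$$\begin{aligned}\langle\Delta F,\Delta x\rangle&=\sum_i\langle\Delta H_i,\Delta\xi_i\rangle+\langle\Delta H_2-\Delta H_1,D\rangle+\Lambda\|D\|^2\\&\ge\frac1\Lambda\sum_i\|\Delta H_i\|^2+\frac\Lambda2\|D\|^2\ \ge\ \frac{\|\Delta F\|^2}{8\Lambda\max_i\|\mathbf T_i^{-1}\|^2}\ \ge\ \frac{\|\Delta F\|^2}L .\end{aligned}$$
Finally, $F(0)=0$. If $F(x)=0$, the same chain of inequalities gives $H_i(\xi_i)=0$. Monotonicity of $H_i$ at $\xi_i$ and $t\xi_i$, for small $t>0$, gives $-\rho t(1-t)\|\xi_i\|^2\ge0$. Hence $x=0$. ∎

### D.4 Proof of Corollary 3.5

Suppose all rules are constant, and take $L=1/(12N\max_i\gamma_i)$. Then (2) holds with $L_0=L$ and $L_1=0$, and the metric in (4) is fixed. So the iterates are bounded and $F(x_k)\to0$, which proves (a).

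Suppose some rule is not constant. Apply Theorem 3.4 to that player and one other, and give each remaining player the loss $\frac L2\|w_i\|^2$. Then (a) fails for every $L$. ∎

### D.5 Proof of Corollary 3.6

Take $F$ and $x_0$ from Theorem 3.4. By cocoercivity, the set $\mathcal G=\{(x-F(x)/L,\ F(x)):x\in\mathbb R^{18}\}$ is monotone. Its Fitzpatrick function
$$\Phi(a,p)=\sup_{(a',p')\in\mathcal G}\big\{\langle a,p'\rangle+\langle a',p\rangle-\langle a',p'\rangle\big\}$$
is closed and convex. For $(a,p)\in\mathcal G$, the supremum is attained at $(a,p)$ itself, so $(p,a)\in\partial\Phi(a,p)$. Define
$$\mathcal L(x,y)=\min_{a,p}\Big\{\Phi(a,p)+\frac L2\|x-a\|^2-\langle y,p\rangle+\frac1{2L}\|p\|^2\Big\}.$$
This function is convex in $x$ and concave in $y$. The sum $\mathcal L+\frac L2\|y\|^2$ is the Moreau envelope, with parameter $1/L$, of $(a,a')\mapsto\Phi(a,La')$. Hence $\mathcal L$ is a difference of two convex $L$-smooth functions, so its gradient is $L$-Lipschitz. At the minimizer $(a,p)$,
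$$(\nabla_x\mathcal L,-\nabla_y\mathcal L)=(L(x-a),\ p).$$
For $y=x$, the point $(x-F(x)/L,F(x))$ satisfies the optimality condition. So the operator of $\mathcal L$ at $(x,x)$ is $(F(x),F(x))$. Started at $(x_0,x_0)$, the four-block method therefore produces $(x_k,x_k)$, which diverges.

The origin is a saddle point. If $(x,y)$ is another, then so are $(x,0)$ and $(0,y)$, because saddle points are interchangeable. Monotonicity at $(x,0)$ and $(z,z)$ gives $\langle F(z),z-x/2\rangle\ge0$ for all $z$. Lemma B.1 gives $F(x/2)=0$, so $x=0$. Likewise $y=0$. ∎
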